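# How many independent copies can a probability multimeasure have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probability multimeasures whose total mass is an origin-symmetric convex body in $\mathbb R^d$, $d\ge2$. Such a multimeasure has $n$ independent copies if the $n$-th powers of its scalarizations are again the scalarizations of a probability multimeasure. We prove that, for $n\ge2$, this forces any two scalarizations to be within total variation distance
$$\delta_n=\frac{1-\cos^n(\pi/n)}{1+\cos^n(\pi/n)}<\frac{\pi^2}{4n}.$$
For every $n\ge2$ and $d\ge2$ the value $\delta_n$ is attained for a suitable body, and for $n\ge3$ we determine all such bodies. No bound smaller than $1$ holds in dimension one or without symmetry. Finally, we give an application to the deterministic equivalent of a stochastic linear program.

**Keywords:** probability multimeasure; independence; support function; centro-affine inequality; set-valued optimization

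## 1. Independent repetitions under imprecise information

The coefficients of a stochastic optimization model are usually estimated from independent repetitions of an experiment. When the law of the experiment is only partly known, La Torre and Mendivil (2017) propose to describe it by a *probability multimeasure* $\phi$. Each event is assigned a compact convex subset of $\mathbb R^d$ containing the origin, and the certain event is assigned a unit ball $\mathbb B$. Each point $p$ of the dual sphere then yields an ordinary probability measure $\phi^p$. The disagreement among these scalarizations expresses what the decision maker does not know.

La Torre and Mendivil remark that the product construction fails for multimeasures, already with two factors, and so they define samples through a Radon–Nikodým density. However, some probability multimeasures do have squares, cubes and higher powers. This suggests a question: *how imprecise can a probability multimeasure be if it can be repeated independently $n$ times?*

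We give the exact answer, with independence required under every scalarization. If $d\ge2$ and $n\ge2$, the probabilities that two scalarizations assign to an event differ by at most
$$\delta_n=\frac{1-\cos^n(\pi/n)}{1+\cos^n(\pi/n)}.\tag{1.1}$$
The bound holds for all unit balls and sample spaces, and in each dimension it is attained for suitable unit balls. For $n\ge3$ we identify all of these. In the plane there is just one for each $n$, up to linear maps, and its support function is piecewise rational. Since $\delta_n<\pi^2/(4n)$, the permitted disagreement is of smaller order than the sampling error $n^{-1/2}$.

The general theory of multimeasures is developed in Artstein (1972), and Puri and Ralescu (1983) prove a strong law of large numbers for another notion of set-valued probability. Our notion of independence is the counterpart of *repetition independence* for sets of probability measures (Couso *et al*, 2000). In that setting powers always exist, because no convexity condition ties the measures to a parameter. We know of no earlier quantitative result on powers of probability multimeasures.

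Our geometric tool is a weighted form of an inequality of Tabachnikov (2011) for symmetric star-shaped polygons. We prove it by the classical ground-state substitution for Jacobi matrices. Related tridiagonal forms attached to polygons appear in Izmestiev (2015).

Section 2 contains the definitions, the polygon inequality and the extremal construction. Section 3 proves the bound and settles the case of equality. Section 4 gives examples, and Section 5 concludes.

## 2. Probability multimeasures and their powers

### 2.1. Preliminaries

The support function of a nonempty compact convex set $K\subset\mathbb R^d$ is $\operatorname{spt}(p,K)=\max_{x\in K}p\cdot x$. Support functions are exactly the sublinear functions, that is, the convex and positively homogeneous ones. They turn Minkowski sums into sums, and they are nonnegative exactly when $0\in K$. A sublinear function $g$ has at each point $p$ a *subgradient*: a vector $x$ with $x\cdot p=g(p)$ and $x\cdot q\le g(q)$ for all $q$.

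A *unit ball* is a compact convex set $\mathbb B=-\mathbb B$ with nonempty interior. We write
$$h=\operatorname{spt}(\cdot,\mathbb B),\qquad \mathbb S^*=\{p:h(p)=1\}.$$
A $\mathbb B$-*probability multimeasure* (pmm) on $(\Omega,\mathcal A)$ is a map $\phi$ from $\mathcal A$ to the compact convex sets containing $0$ which is countably additive for Minkowski addition and satisfies $\phi(\emptyset)=\{0\}$ and $\phi(\Omega)=\mathbb B$. For $p\in\mathbb S^*$, the scalarization $\phi^p(E)=\operatorname{spt}(p,\phi(E))$ is a probability measure.

### 2.2. Independent copies and imprecision

**Definition 2.1** A $\mathbb B$-pmm $\phi$ *has $n$ independent copies* if there is a $\mathbb B$-pmm $\Phi$ on $(\Omega^n,\mathcal A^{\otimes n})$ such that $\Phi^p=(\phi^p)^{\otimes n}$ for all $p\in\mathbb S^*$. The *imprecision* of $\phi$ is
$$\delta(\phi)=\sup\{|\phi^p(E)-\phi^q(E)|:E\in\mathcal A,\ p,q\in\mathbb S^*\}.$$

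Thus $\delta(\phi)=0$ exactly when $\phi(E)=\mu(E)\mathbb B$ for an ordinary probability measure $\mu$.

**Definition 2.2** A function $f:\mathbb S^*\to[0,1]$, extended to be constant on open rays, is *$n$-admissible* if the functions
$$g_k=h\,f^k(1-f)^{n-k},\qquad k=0,\dots,n,\tag{2.1}$$
with $g_k(0)=0$, are sublinear.

Such an $f$ is continuous, because $f=(g_n/h)^{1/n}$. We put $\operatorname{osc}f=\max f-\min f$.

**Lemma 2.3** *If $\phi$ has $n$ independent copies, then $p\mapsto\phi^p(E)$ is $n$-admissible for every $E$, and some $n$-admissible $f$ has $\operatorname{osc}f=\delta(\phi)$. Conversely, every $n$-admissible $f$ has the form $f(p)=\phi^p(\{1\})$ for a pmm $\phi$ on $\{0,1\}$ with $n$ independent copies.*

*Proof* For $f(p)=\phi^p(E)$, the function $g_k$ is the support function of $\Phi(E^k\times(\Omega\setminus E)^{n-k})$.

Next choose events $E_j$ for which the oscillations tend to $\delta(\phi)$. Since $\phi(E_j)\subseteq\mathbb B$, Blaschke's selection theorem gives a subsequence along which $p\mapsto\phi^p(E_j)$ converges uniformly. The limit is $n$-admissible and has oscillation $\delta(\phi)$.

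For the converse, assign to each word in $\{0,1\}^n$ with $k$ ones the set with support function $g_k$. This defines a $\mathbb B$-pmm $\Phi$, since $g_k\ge0$ and $\sum_k\binom nk g_k=h$. Let $\phi$ be its first marginal. □

For some unit balls even two copies leave no room for imprecision.

**Proposition 2.4** *If $d\ge2$, $\mathbb B$ is a polytope and $\phi$ has two independent copies, then $\delta(\phi)=0$.*

*Proof* Let $f$ be $2$-admissible. On the normal cone of a vertex, $h=g_0+2g_1+g_2$ is linear, so each $g_k$ is linear there. The identity $(g_1+g_2)^2=hg_2$ shows that the linear form $h$ divides $g_1+g_2=hf$. Hence $f$ is constant on that cone. It therefore takes finitely many values on the connected set $\mathbb S^*$, and so it is constant. □

### 2.3. An inequality for symmetric polygons

We write $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. When all weights and all angles are equal, the next lemma is Theorem 1 of Tabachnikov (2011).

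**Lemma 2.5** *Let $N\ge2$, and let $p_0,\dots,p_N=-p_0$ be nonzero vectors in the plane whose arguments increase strictly, by $\pi$ in total. Put $w_k=1/\det(p_k,p_{k+1})>0$. Suppose that $x_k\cdot p_k=1$ for all $k$, that $x_N=-x_0$, and that $\alpha_0+\dots+\alpha_{N-1}=\pi$. Then*
$$\sum_{k=0}^{N-1}w_k\,(x_k\cdot p_{k+1}+x_{k+1}\cdot p_k-2\cos\alpha_k)\ge0.\tag{2.2}$$
*If equality holds, there is a linear map $L$ with $Lp_k=e(\alpha_0+\dots+\alpha_{k-1})$ for $0\le k\le N$.*

*Proof* Extend $p_k$ and $x_k$ antiperiodically, so that $p_{k+N}=-p_k$ and $x_{k+N}=-x_k$. Then $w_k$ is periodic. The vector $w_{k-1}p_{k-1}+w_kp_{k+1}$ has zero determinant with $p_k$, so for some number $b_k$
$$w_{k-1}p_{k-1}+w_kp_{k+1}=b_kp_k.\tag{2.3}$$
Applying $x_k$ and summing over a period, we see that the left side of (2.2) equals $\sum_{k=0}^{N-1}(b_k-2w_k\cos\alpha_k)$.

On real antiperiodic sequences consider the quadratic form
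$$Q(v)=\sum_{k=0}^{N-1}(b_kv_k^2-2w_kv_kv_{k+1}).$$
By (2.3), every sequence $(x\cdot p_k)_k$ lies in the kernel of its bilinear form. Subtracting one of these, we may assume $v_0=v_N=0$. The sequence $z_k=\det(p_0,p_k)$ satisfies the recurrence (2.3), vanishes at $0$ and $N$, and is positive in between. Substituting $b_k=(w_{k-1}z_{k-1}+w_kz_{k+1})/z_k$ gives
$$Q(v)=\sum_{k=1}^{N-2}w_kz_kz_{k+1}\Big(\frac{v_k}{z_k}-\frac{v_{k+1}}{z_{k+1}}\Big)^2.$$
Thus $Q\ge0$, and $Q$ vanishes only on sequences of the form $(x\cdot p_k)_k$. Apply this to the two coordinates of $e(\alpha_0+\dots+\alpha_{k-1})$ and add. □

### 2.4. A family of unit balls

For $n\ge3$ we use throughout the notation
$$\alpha=\pi/n,\qquad c=\cos\alpha,\qquad e_j=e(j\alpha),\qquad \ell_j(p)=c^{\,j(n-j)}\,e_j\cdot p.$$
The cones $C_j$ spanned by $e_j$ and $e_{j+1}$, for $0\le j<n$, cover the half-plane $\{(t,s):s\ge0\}$. Both $\ell_j$ and $\ell_{j+1}$ are positive on $C_j\setminus\{0\}$. Define $h_n(0)=0$ and
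$$h_n=\frac{(\ell_j+\ell_{j+1})^n}{\ell_j^{\,n-1-j}\,\ell_{j+1}^{\,j}}\quad\text{on }C_j\setminus\{0\}.\tag{2.4}$$

**Proposition 2.6** *Let $d\ge2$, $n\ge3$, and let $\|\cdot\|$ be any norm on $\mathbb R^{d-1}$. Then $(t,z)\mapsto h_n(t,\|z\|)$ is the support function of a unit ball in $\mathbb R\times\mathbb R^{d-1}$. This ball carries a pmm with $n$ independent copies and imprecision at least $\delta_n$.*

*Proof* On $C_j$ put $\rho=\ell_{j+1}/\ell_j$ and $G_k=\ell_j\rho^{k-j}$, for $0\le k\le n$. For every integer $i$ the function $u^{1-i}v^i$ is convex on the positive quadrant. Hence $G_k$ is convex on each $C_j$.

Let $0<j<n$. At a point making a small angle $\vartheta$ with $e_j$,
$$\frac{\ell_{j+1}/\ell_j}{\ell_j/\ell_{j-1}}=\frac{\cos(\vartheta-\alpha)\cos(\vartheta+\alpha)}{c^2\cos^2\vartheta}=1-\tan^2\alpha\,\tan^2\vartheta.$$
So $\rho$ is well defined and $C^1$ across the ray through $e_j$. The formula $G_k=\ell_j\rho^{k-j}$ holds on both sides of this ray, so $G_k$ is $C^1$ there too. Hence $G_k$ is convex on the whole half-plane.

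The definitions give $G_k(-t,s)=G_{n-k}(t,s)$. On $C_0$ we have $G_k=t\rho^k$, which is nondecreasing in $s$. By convexity, reflection and continuity, $G_k$ is nondecreasing in $s$ everywhere. Therefore $g_k(t,z)=G_k(t,\|z\|)$ is sublinear.

Finally, $h_n=G_0(1+\rho)^n=\sum_k\binom nkG_k$. Thus $h(t,z)=h_n(t,\|z\|)$ is sublinear, even, and positive away from $0$. The $g_k$ have the form (2.1) with $f=\rho/(1+\rho)$. Since $\rho(e_0)=c^n$ and $\rho(e_n)=c^{-n}$, we get $\operatorname{osc}f\ge\delta_n$. Now apply Lemma 2.3. □

## 3. The largest possible imprecision

In Sections 3.1 and 3.2 we assume $d\ge2$ and $n\ge3$. For $0<m<M<1$ we write
$$A=\log\frac{1-m}{1-M},\qquad A'=\log\frac Mm.\tag{3.1}$$
We also put
$$A_n=-n\log c=\log\frac{1+\delta_n}{1-\delta_n}.$$

### 3.1. From independent copies to polygons

**Definition 3.1** A *chain* is a list of real numbers $(\xi_k,\eta_k)_{k=0}^{n-1}$ such that $c_k:=\frac12(e^{-\xi_k}+e^{-\eta_k})<1$ for all $k$. Its *angle* is $\sum_k\arccos c_k$. Its *cost* is the pair
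$$a=\frac1n\sum_k\big((k+1)\xi_k+k\eta_k\big),\qquad a'=\frac1n\sum_k\big((n-k-1)\xi_k+(n-k)\eta_k\big).$$

**Proposition 3.2** *Let $f$ be $n$-admissible, with minimum $m$ and maximum $M$, where $0<m<M<1$. Then every chain of cost $(A,A')$ has angle at most $\pi$.*

*Proof* Choose $p_\pm\in\mathbb S^*$ with $f(p_-)=m$ and $f(p_+)=M$. Let $x_-$ be a subgradient of $g_0/(1-m)^n$ at $p_-$, and let $x_+$ be a subgradient of $g_n/M^n$ at $p_+$. Both functions are at most $h$, so $x_\pm\in\mathbb B$. Also $x_\pm\cdot p_\pm=1$.

Let $V$ be any two-dimensional subspace containing $p_-$ and $p_+$. If $p_+\ne-p_-$, let $C$ be the convex cone they span. If $p_+=-p_-$, the functional $x_-+x_+$ vanishes at $p_-$. We then let $C$ be a half-plane of $V$, bounded by $\mathbb Rp_-$, on which this functional is nonnegative. Orient $V$ so that $C$ runs counterclockwise from $p_-$ to $p_+$.

Put $r=f/(1-f)$, so that $g_k=g_0r^k$. The numbers $\xi_k+\eta_k$ are positive, by the inequality of arithmetic and geometric means. Their sum is $A+A'=\log r(p_+)-\log r(p_-)$. By continuity there are vectors $p_0=p_-,p_1,\dots,p_n$ on successive rays of $C$, with $p_n$ on the ray of $p_+$, such that
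$$r(p_{k+1})=e^{\xi_k+\eta_k}r(p_k).$$
We choose their lengths so that the first of the following identities holds. The second then follows:
$$g_k(p_{k+1})=e^{-\xi_k}g_k(p_k),\qquad g_{k+1}(p_k)=e^{-\eta_k}g_{k+1}(p_{k+1}).\tag{3.2}$$
Now $g_0(p_{k+1})/g_0(p_k)=e^{-(k+1)\xi_k-k\eta_k}$. Multiplying over $k$ gives $g_0(p_n)=e^{-nA}(1-m)^n=(1-M)^n$. Hence $h(p_n)=1$, that is, $p_n=p_+$.

Let $x_k$ be a subgradient of $g_k/g_k(p_k)$ at $p_k$, with $x_0=x_-$ and $x_n=x_+$. We regard these vectors as functionals on $V$. By (3.2),
$$x_k\cdot p_k=1,\qquad x_k\cdot p_{k+1}\le e^{-\xi_k},\qquad x_{k+1}\cdot p_k\le e^{-\eta_k}.\tag{3.3}$$
We close the polygon in one of two ways.

* If $p_+=-p_-$, take $N=n$ and replace $x_n$ by $-x_0$. The choice of $C$ gives $-x_0\cdot p_{n-1}\le x_+\cdot p_{n-1}$, so (3.3) still holds.
* Otherwise take $N=n+1$, $p_{n+1}=-p_0$, $x_{n+1}=-x_0$ and $\alpha_n=0$. The last term of (2.2) is then $w_n(-x_+\cdot p_--x_-\cdot p_+-2)$. It is nonpositive because $-x_\pm\in\mathbb B$.

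If the angle exceeded $\pi$, we could choose $0\le\alpha_k<\arccos c_k$, for $k<n$, with sum $\pi$. By (3.3) the first $n$ terms of (2.2) would be negative, contradicting Lemma 2.5. □

**Corollary 3.3** *Under the same hypotheses there is an $\varepsilon\in[-1,1]$ such that every chain of angle at least $\pi$ satisfies*
$$(1+\varepsilon)A+(1-\varepsilon)A'\le(1+\varepsilon)a+(1-\varepsilon)a'.$$

*Proof* Let $U$ be the set of pairs $(u,u')$ such that $u>a$ and $u'>a'$ for some chain of angle at least $\pi$. Each $c_k$ is a convex function of the chain, and $\arccos$ is concave and decreasing on $[0,1]$. So the angle is concave, and $U$ is open and convex. The chain $\xi_k=\eta_k=-\log c$ shows that $U$ is nonempty.

Suppose that $(A,A')\in U$. In a chain witnessing this, increase $\xi_{n-1}$ by $A-a$ and $\eta_0$ by $A'-a'$. The new chain has cost $(A,A')$ and angle greater than $\pi$, which is impossible. So a line separates $(A,A')$ from $U$. Since $U$ is closed under increasing either coordinate, the separating functional has nonnegative coefficients. We normalize them to have sum $2$. □

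### 3.2. Three estimates

We now estimate both sides of the inequality in Corollary 3.3 and compare the estimates. Put
$$s_k=\frac{2k+1-n}{n},\qquad S_n=\frac{n^2-1}{3}\sin^2\alpha,\qquad H_n(y)=\frac1n\sum_{k=0}^{n-1}\frac1{1-ys_k^2}.$$
The $s_k$ are symmetric about $0$, and $\sum_ks_k^2=(n^2-1)/(3n)$.

**Lemma 3.4** *Let $|\varepsilon|\le1$ and $y=\varepsilon^2$. The infimum of $(1+\varepsilon)a+(1-\varepsilon)a'$ over chains of angle $\pi$ is at most*
$$2A_n-\frac yn\big(S_n+H_n(y)\big).$$

*Proof* Define
$$\sigma_k=\varepsilon s_k,\qquad \theta_k=\frac{\varepsilon}{n(1+\sigma_k)},\qquad \beta_k=\arctan(\sigma_k\sin\alpha\cos\alpha).$$
Then $|\theta_k|\le1$, $\sum_k\beta_k=0$ and $|\beta_k|<\min(\alpha,\pi/2-\alpha)$. So the equations
$$e^{-\xi_k}=(1+\theta_k)\cos(\alpha-\beta_k),\qquad e^{-\eta_k}=(1-\theta_k)\cos(\alpha-\beta_k)$$
define a chain of angle $\pi$. If some $|\theta_k|=1$, we replace it in these two equations by $\lambda\theta_k$ and let $\lambda\uparrow1$. The computation below then gives the limiting value.

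Let $I(\theta)=(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)$, so that $I(\theta)\ge\theta^2$. Put $v_k=\sigma_k\sin^2\alpha$. Since $\cos(\alpha-\beta_k)=c\,(1+v_k)\cos\beta_k$,
$$\begin{aligned}(1+\varepsilon)a+(1-\varepsilon)a'&=\sum_k(1+\sigma_k)\big((1+\theta_k)\xi_k+(1-\theta_k)\eta_k\big)\\&=2A_n-\sum_k(1+\sigma_k)\big(2\log\cos\beta_k+2\log(1+v_k)+I(\theta_k)\big).\end{aligned}$$
Pairing $k$ with $n-1-k$, we obtain
$$\begin{aligned}
\sum_k2(1+\sigma_k)\log\cos\beta_k&=-\sum_k\log(1+\tan^2\beta_k)\ge-\sin^2\alpha\cos^2\alpha\sum_k\sigma_k^2,\\
\sum_k2(1+\sigma_k)\log(1+v_k)&=\sum_k\big(I(v_k)+2(\sigma_k-v_k)\operatorname{artanh}v_k\big)\ge(2\sin^2\alpha-\sin^4\alpha)\sum_k\sigma_k^2,\\
\sum_k(1+\sigma_k)I(\theta_k)&\ge\frac y{n^2}\sum_k\frac1{1+\sigma_k}=\frac ynH_n(y).
\end{aligned}$$
The first two lower bounds add up to $\sin^2\alpha\sum_k\sigma_k^2=yS_n/n$. □

**Lemma 3.5** *Let $0<m<M<1$, $\delta=M-m$, $|\varepsilon|\le1$ and $y=\varepsilon^2$. Then*
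$$(1+\varepsilon)A+(1-\varepsilon)A'\ge\Psi(\delta,y):=2\log\frac{1+\delta}{1-\delta}-y(1-y)\delta-2y^2\log(1+\delta).$$
*For $\varepsilon=0$, equality holds only if $m+M=1$.*

*Proof* By continuity we may assume $|\varepsilon|<1$. Fix $\delta$ and let $m$ vary in $(0,1-\delta)$. The derivative of the left side is
$$\delta\Big(\frac{1+\varepsilon}{(1-m)(1-M)}-\frac{1-\varepsilon}{mM}\Big).$$
So there is a unique minimizer. It depends smoothly on $\varepsilon$ and is determined by
$$\frac{(1-m)(1-M)}{mM}=\frac{1+\varepsilon}{1-\varepsilon}.\tag{3.4}$$
For $\varepsilon=0$ this says $m+M=1$.

Write the minimum as $2\log\frac{1+\delta}{1-\delta}-D(\varepsilon)$. Then $D(0)=0$, and $D'(\varepsilon)$ is the value of $A'-A$ at the minimizer. By (3.1) and (3.4),
$$2\sinh\frac{A'-A}2=\frac{\delta(1-m-M)}{\sqrt{mM(1-m)(1-M)}}=\frac{2\delta\varepsilon}{\sqrt{1-\varepsilon^2}}.$$
Hence $D'(0)=0$ and
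$$D''(\varepsilon)=\frac{2\delta}{(1-y)\sqrt{1-(1-\delta^2)y}}.$$
It follows that $D=\delta y+\sum_{j\ge2}\gamma_jy^j$ with all $\gamma_j\ge0$.

Since $A\ge-\log(1-\delta)$ and $A'\ge0$, letting $\varepsilon\uparrow1$ gives $\delta+\sum_j\gamma_j\le2\log(1+\delta)$. Therefore $D\le\delta y+(2\log(1+\delta)-\delta)y^2$, which is the assertion. □

**Lemma 3.6** *We have $n\delta_n<\pi^2/4$. Moreover, for $0\le y\le1$,*
$$S_n+H_n(y)>(1-y)\,n\delta_n+2y\,n\log(1+\delta_n).\tag{3.5}$$

*Proof* Let $\kappa=\pi^2/8=\sum_{l\text{ odd}}l^{-2}$. The product formula $\cos(\pi/n)=\prod_{l\text{ odd}}\big(1-\frac{4}{l^2n^2}\big)$ gives
$$\operatorname{artanh}\delta_n=\frac{A_n}2\le\sum_{j\ge1}\frac\kappa j\Big(\frac2n\Big)^{2j-1}<\sum_{j\ge1}\frac1{2j-1}\Big(\frac{2\kappa}n\Big)^{2j-1}=\operatorname{artanh}\frac{\pi^2}{4n}.$$
The series are compared term by term, using $\kappa^2>3/2$. This proves the first claim.

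Let $\mu_j=\frac1n\sum_ks_k^{2j}$. Summing powers gives
$$\mu_1=\frac13-\frac1{3n^2},\qquad \mu_2=\frac15-\frac2{3n^2}+\frac7{15n^4},\qquad \mu_3=\frac17-\frac1{n^2}+\frac7{3n^4}-\frac{31}{21n^6}.$$
Since $y^2\ge2y-1$ and $y^3\ge3y-2$,
$$H_n(y)\ge1+\mu_1y+\mu_2(2y-1)+\mu_3(3y-2).$$
After this substitution both sides of (3.5) are affine in $y$, so it suffices to check the endpoints.

For $y=0$, note that $S_n=\frac13(1-n^{-2})(n\sin\frac\pi n)^2$ increases with $n$, and $S_3=2$. Thus
$$S_n+1-\mu_2-2\mu_3\ge3-\tfrac15-\tfrac27>\tfrac52>n\delta_n.$$

For $y=1$ we need $T_n:=S_n+1+\mu_1+\mu_2+\mu_3>2n\log(1+\delta_n)$. We have $\delta_3=7/9$ and $\delta_4=3/5$, and
$$T_3>3.48>6\log\tfrac{16}9,\qquad T_4>3.81>8\log\tfrac85.$$
For $n\ge5$ we use $\sin^2\alpha\ge\alpha^2-\alpha^4/3$, and $\log(1+x)\le x-x^2/2+x^3/3$ with $x=\pi^2/(4n)$. These give
$$T_n\ge\frac{\pi^2}3\Big(1-\frac{1+\pi^2/3}{n^2}\Big)+\frac{176}{105}-\frac2{n^2}>4.966-\frac{16.12}{n^2}$$
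and
$$2n\log(1+\delta_n)<4.935-\frac6n+\frac{10.02}{n^2}.$$
The first bound exceeds the second because $6n>26.14$. □

### 3.3. The sharp bound and the extremal unit balls

**Theorem 3.7** *Let $d\ge2$, $n\ge2$, and let $\mathbb B\subset\mathbb R^d$ be a unit ball. Every $\mathbb B$-pmm $\phi$ with $n$ independent copies satisfies*
$$\delta(\phi)\le\delta_n=\frac{1-\cos^n(\pi/n)}{1+\cos^n(\pi/n)}.$$
*For all such $d$ and $n$, equality holds for some unit ball and some pmm on two points.*

*Proof* For $n=2$ the bound is $\delta_2=1$, which is trivial. To attain it, write $p=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and, with Euclidean norms, put
$$g_0=|p|-t,\qquad g_1=|z|,\qquad g_2=|p|+t.$$
Since $g_1^2=g_0g_2$, these functions have the form (2.1) with $h=2|p|+2|z|$ and $f=(g_1+g_2)/h$. This $f$ takes the values $0$ and $1$.

Now let $n\ge3$. By Lemma 2.3 and Proposition 2.6, it is enough to prove the following statement.

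$(\ast)$ *If $f$ is $n$-admissible and $\operatorname{osc}f\ge\delta_n$, then $\min f=(1-\delta_n)/2$ and $\max f=(1+\delta_n)/2$.*

Let $m=\min f$, $M=\max f$ and $\delta=M-m$. For $0<u<1/2$ put $f_u=(1-u)f+u(1-f)$. The functions (2.1) for $f_u$ are nonnegative combinations of those for $f$, so $f_u$ is $n$-admissible. It takes values in $(0,1)$ and has oscillation $(1-2u)\delta$. Let $A(u)$ and $A'(u)$ be its numbers (3.1).

Corollary 3.3 and Lemmas 3.4 and 3.5 provide $\varepsilon_u\in[-1,1]$ such that, with $y_u=\varepsilon_u^2$,
$$\Psi\big((1-2u)\delta,y_u\big)\le(1+\varepsilon_u)A(u)+(1-\varepsilon_u)A'(u)\le2A_n-\frac{y_u}n\big(S_n+H_n(y_u)\big).\tag{3.6}$$
Let $u\to0$ along a sequence for which $y_u\to y$. The function $\Psi$ is strictly increasing in its first argument, with derivative at least $4-\frac14-2$. Hence
$$\Psi(\delta_n,y)\le\Psi(\delta,y)\le2A_n-\frac yn\big(S_n+H_n(y)\big),$$
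where we set $\Psi(1,y)=\infty$.

If $y>0$, the right side is smaller than $\Psi(\delta_n,y)$ by (3.5). So $y=0$, and then $\delta=\delta_n$. Since $A(u)$ and $A'(u)$ are nonnegative and $\varepsilon_u\to0$, (3.6) shows that they stay bounded and that their sum tends to $2A_n$. Thus $0<m<M<1$ and $A+A'=\Psi(\delta,0)$. The equality case of Lemma 3.5 gives $m+M=1$, which proves $(\ast)$. □

**Theorem 3.8** *Let $d\ge2$ and $n\ge3$. A unit ball $\mathbb B\subset\mathbb R^d$ carries a pmm with $n$ independent copies and imprecision $\delta_n$ if and only if, in suitable linear coordinates,*
$$\operatorname{spt}\big((t,z),\mathbb B\big)=h_n(t,\|z\|)$$
*for some norm $\|\cdot\|$ on $\mathbb R^{d-1}$, with $h_n$ given by (2.4). In particular, for $d=2$ this ball is unique up to linear maps.*

*Proof* Sufficiency follows from Proposition 2.6 and Theorem 3.7.

For necessity, Lemma 2.3 gives an $n$-admissible $f$ with oscillation $\delta_n$. By $(\ast)$ we have $A=A'=A_n$ and $m/(1-m)=c^n$. The chain $\xi_k=\eta_k=-\log c$ has cost $(A_n,A_n)$. Carry out the construction in the proof of Proposition 3.2 for this chain, and take $\alpha_k=\alpha$ for $k<n$. All terms of (2.2) are nonpositive, so all vanish.

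Lemma 2.5 gives a linear map $L:V\to\mathbb R^2$ with $Lp_k=e_k$ for $k\le n$. It is invertible because $e_0$ and $e_1$ are independent. If $p_+\ne-p_-$, the lemma would also give $Lp_{n+1}=Lp_n$ with $p_{n+1}\neq p_n$, which is impossible. So $p_+=-p_-$, and $V$ may be any plane containing $p_-$.

Equality holds throughout (3.3). This is also true for the original $x_n=x_+$, since $c=-x_0\cdot p_{n-1}\le x_+\cdot p_{n-1}\le c$. A sublinear function that agrees with a linear minorant at two vectors agrees with it on the cone they span. So on the cone spanned by $p_j$ and $p_{j+1}$,
$$g_k(p)=g_k(p_k)\;e_k\cdot Lp\qquad(k=j,j+1).$$
From $r(p_k)=c^{n-2k}$ and (3.2) we get $g_{k+1}(p_{k+1})=c^{n-2k-1}g_k(p_k)$, and hence $g_k(p_k)=(1-m)^nc^{k(n-k)}$. Thus $g_k=(1-m)^n\ell_k\circ L$ on this cone, for $k=j,j+1$. By (2.1),
$$h=\frac{(g_j+g_{j+1})^n}{g_j^{\,n-1-j}g_{j+1}^{\,j}}.$$
Comparing with (2.4), we find that $h=(1-m)^nh_n\circ L$ on the half-plane $C$.

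The first coordinate of $Lp$ is $x_-\cdot p$, because the two agree at $p_0$ and $p_1$. For nonzero $z\in x_-^\perp$, take $V$ to be the span of $p_-$ and $z$. Since $h$ is even and $h_n(-t,s)=h_n(t,s)$, we obtain
$$h(tp_-+z)=(1-m)^nh_n(t,\|z\|)\qquad(t\in\mathbb R),$$
where $\|z\|$ denotes the absolute value of the second coordinate of $Lz$. Setting $t=0$ shows that $\|z\|=h(z)/\big((1-m)^nh_n(0,1)\big)$, which is a norm on $x_-^\perp$. Rescaling the coordinates removes the factor $(1-m)^n$. □

**Corollary 3.9** *Let $d\ge2$. If a pmm of imprecision $\delta>0$ has $n$ independent copies, then $n<\pi^2/(4\delta)$. Consequently, a pmm has $n$ independent copies for every $n$ if and only if it equals $\mu(\cdot)\mathbb B$ for a probability measure $\mu$.*

*Proof* The inequality is trivial for $n\le2$, and otherwise follows from Theorem 3.7 and Lemma 3.6. For $\phi=\mu(\cdot)\mathbb B$, take $\Phi=\mu^{\otimes n}(\cdot)\mathbb B$. □

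### 3.4. The deterministic equivalent problem

Let $X_1,\dots,X_l$ be bounded nonnegative random returns, and let $P\subset\mathbb R^l_+$ be a compact feasible set. The deterministic equivalent problem of La Torre and Mendivil (2017) asks for the points of $P$ at which
$$F(x)=\sum_jx_j\,\mathbb E_\phi(X_j)$$
is maximal under inclusion. Here $\operatorname{spt}(p,\mathbb E_\phi(X_j))=\int X_j\,d\phi^p$ for $p\in\mathbb S^*$. When $\phi$ has many independent copies, a single scalar problem nearly solves the set-valued one.

**Corollary 3.10** *Let $d\ge2$, let $\phi$ have $n\ge2$ independent copies, and suppose that $\sum_jx_jX_j\le R$ for all $x\in P$. If $\hat x$ maximizes $\operatorname{spt}(q,F(x))$ over $P$ for one $q\in\mathbb S^*$, then*
$$F(x)\subseteq F(\hat x)+2R\delta_n\mathbb B\qquad\text{for all }x\in P.$$

*Proof* The variable $W=\sum_j(x_j-\hat x_j)X_j$ takes values in $[-R,R]$, and $\int W\,d\phi^q\le0$. Theorem 3.7 gives $\int W\,d\phi^p\le2R\delta_n$ for all $p\in\mathbb S^*$. This is the stated inclusion, written with support functions. □

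## 4. Numerical examples

**Example 4.1** (*values of the bound*) The table compares $\delta_n$ with its asymptotic form.

| $n$ | 2 | 3 | 4 | 6 | 10 | 24 | 100 |
|---|---|---|---|---|---|---|---|
| $\delta_n$ | 1 | 7/9 | 3/5 | 37/91 | 0.2458 | 0.1027 | 0.02467 |
| $\pi^2/(4n)$ | 1.234 | 0.822 | 0.617 | 0.411 | 0.2467 | 0.1028 | 0.02467 |

If $d\ge2$ and two scalarizations differ by at least ten percentage points on some event, then at most 24 independent copies exist. For a suitable unit ball, 24 are possible.

For $n=3$, after rescaling the second coordinate, the extremal planar ball has support function
$$h(t,s)=\begin{cases}\dfrac{(9|t|+|s|)^3}{512\,t^2},&|s|\le3|t|,\\[2mm]\dfrac{|s|^3}{s^2-t^2},&|s|\ge3|t|.\end{cases}$$
It carries a coin that can be tossed three times and whose probability of heads ranges over $[1/9,8/9]$.

**Example 4.2** (*the Euclidean disc*) Let $\mathbb B$ be the unit disc and let $0<\tau\le1/2$. Put
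$$\phi(\{1\})=\tfrac12\big(\mathbb B+(\tau,0)\big),\qquad \phi(\{0\})=\tfrac12\big(\mathbb B-(\tau,0)\big).$$
Then $f(e(\vartheta))=(1+\tau\cos\vartheta)/2$ and $\delta(\phi)=\tau$. We claim that $\phi$ has $n$ independent copies exactly when $n\le1+1/\tau$.

With $\psi_k(\vartheta)=\log g_k(e(\vartheta))$, the function $g_k$ is sublinear exactly when $1+\psi_k''+(\psi_k')^2\ge0$. For $u=\pm\tau\cos\vartheta$,
$$-\frac{d^2}{d\vartheta^2}\log(1+u)=\frac{u+\tau^2}{(1+u)^2}\le\frac\tau{1+\tau},$$
because the middle expression increases on $[-\tau,\tau]$. So the condition $n\tau\le1+\tau$ is sufficient. Taking $k=n$ and $\vartheta=0$ shows that it is necessary. Thus the order $1/n$ is already reached on one fixed ball.

**Example 4.3** (*dimension one*) If $\mathbb B=[-1,1]$, every pmm has the form $\phi(E)=[-\mu(E),\nu(E)]$ with probability measures $\mu$ and $\nu$. Then $\Phi=[-\mu^{\otimes n},\nu^{\otimes n}]$ provides $n$ independent copies for every $n$, even when $\delta(\phi)=1$. So the hypothesis $d\ge2$ is needed.

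**Example 4.4** (*symmetry is needed*) Fix $d\ge2$, $n\ge2$ and $R>0$. On the half-plane $s\ge0$ define, for $0\le k\le n$,
$$G_k(t,s)=\begin{cases}s^kt^{1-k},&s\le t,\\ ns-(n-1)t,&s\ge t.\end{cases}$$
Each piece is convex and nondecreasing in $s$. Across the ray $s=t$ the gradient jumps by $(n-k)(-1,1)$, so $G_k$ is convex. Moreover $G_k=G_0\rho^k$, where $\rho=s/t$ on the first piece and $\rho=1$ on the second.

The functions $g_k(t,z)=R^kG_k(t,|z|)$ are therefore sublinear. They have the form (2.1) with
$$h=G_0(1+R\rho)^n,\qquad f=\frac{R\rho}{1+R\rho}.$$
Here $h$ is the support function of a convex body with $0$ in its interior, and $\operatorname{osc}f=R/(1+R)$. If the total mass is not required to be symmetric, $n$ independent copies are thus compatible with imprecision arbitrarily close to $1$.

## 5. Conclusions

For origin-symmetric unit balls in dimension at least two, the largest imprecision compatible with $n\ge2$ independent copies is exactly the number $\delta_n$ of (1.1). For $n\ge3$ it is attained precisely on the balls of Theorem 3.8. In these dimensions, a pmm has powers of all orders only if it is a scalar probability measure times the unit ball. This supports the decision of La Torre and Mendivil (2017) to define sampling by other means.

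The bound is sharp over the class of all unit balls. For a prescribed ball the optimum can be smaller: it is zero for polytopes, and for the Euclidean disc with $n\ge3$ it lies between $1/(n-1)$ and $\delta_n$. We have not determined its value for a general ball.

## References

Artstein Z (1972). Set-valued measures. *Transactions of the American Mathematical Society* **165**:103–125.

Couso I, Moral S and Walley P (2000). A survey of concepts of independence for imprecise probabilities. *Risk, Decision and Policy* **5**:165–181.

Izmestiev I (2015). A general discrete Wirtinger inequality and spectra of discrete Laplacians. arXiv:1502.03186.

La Torre D and Mendivil F (2017). Stochastic linear optimization under partial uncertainty and incomplete information using the notion of probability multimeasure. *Journal of the Operational Research Society*. doi:10.1057/s41274-017-0249-9.

Puri ML and Ralescu DA (1983). Strong law of large numbers with respect to a set-valued probability measure. *The Annals of Probability* **11**(4):1051–1054.

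Tabachnikov S (2011). Variations on R. Schwartz's inequality for the Schwarzian derivative. *Discrete & Computational Geometry* **46**:724–742. arXiv:1006.1339.
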